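# The ln(n)/t Rate Beyond Symmetric Cones: Deterministic Lower Bounds and an Extension to Hyperbolic Duals

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao's generalized multiplicative gradient method maximizes a gradient log-convex function over the base of a symmetric cone of rank $n$ with error $\ln(n)/t$. We study which other cones admit such a guarantee. For infinitely many $n$, we construct a spectrahedral cone of size $n$ and a self-dual cone of dimension $n$ on which every deterministic first-order method has error $\Omega(\ln n)$ after $n^{\Omega(1)}$ oracle calls, for some log-likelihood objective. On a polyhedral cone with at most $n$ facets, constant error requires $\exp(\Omega(\sqrt{\ln n}))$ calls. In these bounds, gradients are taken in the linear span of the cone. In the other direction, if the *dual* cone is a hyperbolicity cone of degree $n$, a parameter-free method has error at most $\ln(n)/t$ at its $t$-th iterate for log-likelihood, log-determinant and log-$p$-norm objectives ($0<p<1$).

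## 1 Introduction

The multiplicative gradient (MG) method maximizes a *log-likelihood*

$$F(x)=\sum_{j=1}^m p_j\ln\langle a_j,x\rangle,\qquad p_j>0,\quad \sum_{j=1}^m p_j=1, \tag{1}$$

with nonnegative data $a_j$ over the unit simplex, by the update $x_i\leftarrow x_i\nabla_iF(x)$ [2]. From the center of the simplex, its error is at most $\ln(n)/t$, whatever the data (see [3, 5]). Lin, Cheng and Li [4] obtained the same bound over density matrices. Zhao [1] proved it for the averaged iterate of a generalized method (GMG) on every symmetric cone of rank $n$. His theorem assumes that $F$ is *gradient log-convex*, meaning that $\ln\nabla F$ is convex in the order of the cone.

Some other methods apply to more general feasible sets, but their bounds are polynomial in a barrier parameter, either of the set [6] or of the objective [7]. This leaves two questions about the scope of the logarithmic bound.

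i) A symmetric cone is self-dual and homogeneous. Does either property suffice alone?

ii) A symmetric cone of rank $n$ and its dual are both hyperbolicity cones of degree $n$. Which of the two needs this structure?

We answer both questions for log-likelihoods and deterministic methods. Hyperbolicity of the dual cone suffices (Theorem 1). Hence so does homogeneity, with the dimension in place of the rank. Self-duality does not suffice, and neither does hyperbolicity of the feasible cone (Theorem 2). In particular, replacing a spectrahedral cone by its dual can lower the number of oracle calls needed for constant error from $n^{\Omega(1)}$ to $O(\ln n)$.

The closest lower bounds that we know rule out acceleration under relative smoothness [8, 9]. They concern the dependence on $t$, whereas ours concern the dependence on the cone. We use a resisting oracle in the manner of Nemirovski and Yudin [10], on cones built from error-correcting codes. The upper bound adapts Epstein's complex-analytic proof of a matrix concavity theorem [11].

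### 1.1 The problem class

Let $K$ be a regular (closed, convex, pointed and solid) cone in a Euclidean space $\mathbb V$, and let $e\in\operatorname{int}K^*$. We consider

$$F^*:=\sup_{x\in\operatorname{ri}C}F(x),\qquad C:=\{x\in K:\langle e,x\rangle=1\}. \tag{P}$$

Throughout, $F$ is concave and differentiable on $\operatorname{int}K$, with $\nabla F(x)\in\operatorname{int}K^*$ and $F(sx)=F(x)+\ln s$ for $s>0$. Thus $\langle\nabla F(x),x\rangle=1$. We write $\delta(x):=F^*-F(x)$.

A *deterministic first-order method* knows $K$ and $e$, and has unlimited computing power. It learns about $F$ only by choosing points $x\in C$ adaptively and receiving $F(x)$ and $\nabla F(x)\in\mathbb V$. It then outputs a point of $C$.

### 1.2 Objectives

The lower bounds use only functions (1) with $a_j\in\operatorname{int}K^*$. The upper bound covers three families.

**(F1)** Convex combinations of functions $r^{-1}\ln P(Ax)$. Here $P$ is a hyperbolic polynomial of degree $r$, and the linear map $A$ sends $\operatorname{int}K$ into the interior of the hyperbolicity cone of $P$. Linear $P$ gives (1), and hence emission and quantum state tomography. The choice $P=\det$ gives $D$-optimal design.

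**(F2)** The functions $p^{-1}\ln\sum_j\langle a_j,x\rangle^p$, with $0<p<1$ and $a_j\in K^*\setminus\{0\}$. The case $p=1/2$ arises in the relaxation of Boolean quadratic programs [1, Section 1.2.4].

**(F3)** All gradient log-convex functions [1, Definition 1], when $K$ is symmetric and $e$ is the Jordan identity. In this case we use the trace inner product and the Jordan determinant.

## 2 Background

### 2.1 Hyperbolicity cones

A real homogeneous polynomial $h$ of degree $n$ on $\mathbb V$ is *hyperbolic* in direction $e$ if $h(e)>0$ and, for each $g\in\mathbb V$, the roots $\lambda_1(g)\ge\dots\ge\lambda_n(g)$ of $\lambda\mapsto h(\lambda e-g)$ are real. Its *hyperbolicity cone* is $\Lambda:=\{g:\lambda_n(g)\ge0\}$. We use the following results of Gårding [12].

- **(H1)** The cone $\Lambda$ is closed and convex. Its interior is $\{\lambda_n>0\}$, and $\ln h$ is concave there.
- **(H2)** For $v\in\operatorname{int}\Lambda$ and $u\in\mathbb V$, the roots of $\zeta\mapsto h(u+\zeta v)$ are real, so $h(u+\mathrm iv)\ne0$. They are negative if $u\in\operatorname{int}\Lambda$.
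- **(H3)** If $a\in\Lambda$, then $\lambda_j(g+a)\ge\lambda_j(g)$ for every $j$.

For integers $k\ge0$, let $\tau_k(g):=\sum_j\lambda_j(g)^k$. By Newton's identities, $\tau_k$ is a homogeneous polynomial of degree $k$. At complex $g$ it equals the power sum of the complex roots. Define

$$g^{[k]}:=\frac{\nabla\tau_{k+1}(g)}{k+1}.$$

Since $\lambda_j(g+se)=\lambda_j(g)+s$, we have $\langle e,g^{[k]}\rangle=\tau_k(g)$. In a Euclidean Jordan algebra with $h=\det$, the vector $g^{[k]}$ is the power $g^k$.

**Lemma 1.** *If $\Lambda=K^*$ and $g\in\operatorname{int}K^*$, then $g^{[k]}\in\operatorname{int}K$.*

*Proof.* Let $a\in K^*\setminus\{0\}$. Then $\tau_1(a)>0$, since otherwise all eigenvalues of $a$ vanish and $-a\in K^*$. By (H3) and the linearity of $\tau_1$,

$$\tau_{k+1}(g+sa)-\tau_{k+1}(g)\ge(k+1)\lambda_n(g)^k\,s\,\tau_1(a)\qquad(s>0).$$

Hence $\langle g^{[k]},a\rangle>0$. ∎

### 2.2 Expander codes

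Fix $D:=10^5$. The Gilbert–Varshamov bound gives a binary linear *inner code* of length $D$, dimension at least $3D/4$ and distance at least $D/25$.

By Friedman's theorem [13], for every sufficiently large $M$ there is a simple $D$-regular graph on $M$ vertices whose random-walk matrix $G$ has all nontrivial eigenvalues in $[-0.01,0.01]$. Writing $\mathbb E$ for the average over vertices, we have

$$\mathbb E[y\cdot Gy]\le(\mathbb Ey)^2+10^{-2}\,\mathbb E[y^2],\qquad \mathbb E[(Gy)^2]\le(\mathbb Ey)^2+10^{-4}\,\mathbb E[y^2]\qquad(y\in\mathbb R^M). \tag{2}$$

Given a labeling of the edges by bits, its *view* at a vertex is the ordered tuple of the $D$ incident labels. The *expander code* [14] consists of the labelings whose views all belong to the inner code. It is linear, and its dimension is at least $MD/2-MD/4=MD/4$.

## 3 A method for hyperbolic dual cones and its convergence analysis

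In this section, $K^*$ is the hyperbolicity cone of a polynomial $h$ of degree $n$ in direction $e$.

### 3.1 The method

The GMG update needs a logarithm of the gradient, which a general hyperbolicity cone does not provide. We use the vectors $g^{[k]}$ instead. Start from $x^1:=e^{[0]}/n$, and for $t\ge1$ set

$$g_t:=\nabla F(x^t),\qquad z^t:=\frac{g_t^{[t]}}{\tau_t(g_t)},\qquad x^{t+1}:=\frac{t\,x^t+z^t}{t+1}. \tag{PG}$$

By Lemma 1, all $x^t$ and $z^t$ lie in $\operatorname{ri}C$. The update is a Frank–Wolfe step with step size $1/(t+1)$, as in Wynn's method [15], but a normalized power of the gradient replaces the linear maximizer.

### 3.2 A trace inequality

**Proposition 1.** *Let $F$ belong to (F1), (F2) or (F3). For all $x,z\in\operatorname{ri}C$ and integers $k\ge1$,*

$$\tau_{k+1}\Big(\nabla F\Big(\frac{kx+z}{k+1}\Big)\Big)\le\big\langle\nabla F(x)^{[k]},\nabla F(z)\big\rangle. \tag{3}$$

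We need two lemmas. The first takes the place of the Golden–Thompson inequality. For matrices it follows from Epstein's theorem [11], and we follow his method.

**Lemma 2.** *Let $d_1,\dots,d_m\in K^*$, $g:=\sum_jd_j$ and $w_1,\dots,w_m>0$. For every integer $k\ge1$,*

$$\tau_{k+1}\Big(\sum_jw_j^{1/(k+1)}d_j\Big)\le\Big\langle g^{[k]},\sum_jw_jd_j\Big\rangle.$$

*Proof.* Let $S\subset\mathbb C$ be the closed sector $0\le\arg c\le\pi/(k+1)$. We claim that if all $c_j$ lie in $S$, then so do all roots of $\lambda\mapsto h(\lambda e-\sum_jc_jd_j)$.

Suppose $\lambda\notin S$. As $S$ is a closed convex cone, some $\omega\in\mathbb C$ satisfies $\operatorname{Im}(\omega\lambda)<0$ and $\operatorname{Im}(\omega c)\ge0$ for all $c\in S$. The imaginary part of $\omega(\sum_jc_jd_j-\lambda e)$ then lies in $\operatorname{int}K^*$. By (H2) and homogeneity, $\lambda$ is not a root. This proves the claim.

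Using principal branches, define

$$f(\zeta):=\tau_{k+1}\Big(\sum_j(1+\zeta w_j)^{1/(k+1)}d_j\Big).$$

This function is holomorphic near $0$ and on $\mathbb C\setminus(-\infty,0]$, and it is real on $[0,\infty)$. If $\operatorname{Im}\zeta>0$, the claim shows that $f(\zeta)$ is a sum of $(k+1)$-th powers of points of $S$, so $\operatorname{Im}f(\zeta)\ge0$. Nevanlinna's representation [16, Section V.4] therefore gives

$$f(\zeta)=\alpha+\beta\zeta+\int_{(-\infty,0]}\Big(\frac1{s-\zeta}-\frac{s}{1+s^2}\Big)\,d\mu(s)$$

with real $\alpha,\beta$ and a positive measure $\mu$. Hence $f$ is concave on $[0,\infty)$, and $f(\zeta)\le f(0)+\zeta f'(0)$ there. Divide by $\zeta$ and let $\zeta\to\infty$. The limit of $f(\zeta)/\zeta$ is the left side of the asserted inequality, and $f'(0)$ is its right side. ∎

**Lemma 3.** *Let $F$ belong to (F1) or (F2), and let $x,z\in\operatorname{ri}C$. There are finitely many $d_j\in K^*$ and $\rho_j>0$ such that $\nabla F(x)=\sum_jd_j$, $\nabla F(z)=\sum_jd_j/\rho_j$, and*

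$$\sum_j\frac{d_j}{1-s+s\rho_j}-\nabla F((1-s)x+sz)\in K^*\qquad(0\le s\le1).$$

*Proof.* For (F2), we have $\nabla F(y)=\sum_ja_j/c_j(y)$, where

$$c_j(y):=\langle a_j,y\rangle^{1-p}\sum_l\langle a_l,y\rangle^p .$$

Each $c_j$ is concave, being a weighted geometric mean of $\langle a_j,y\rangle$ and $(\sum_l\langle a_l,y\rangle^p)^{1/p}$. Take $d_j:=a_j/c_j(x)$ and $\rho_j:=c_j(z)/c_j(x)$.

For (F1), the assertion is preserved by convex combinations, so let $F(x)=r^{-1}\ln P(Ax)$. For $v$ in the open hyperbolicity cone of $P$, put

$$R_v(\zeta):=\frac{\langle\nabla P(Ax+\zeta Az),v\rangle}{P(Ax+\zeta Az)}.$$

This real rational function vanishes at infinity. By (H2), the zeros of its denominator have the form $-1/\rho_j$ with $\rho_j>0$.

Let $\operatorname{Im}\zeta>0$. By (H2), all roots $\xi_l$ of $\xi\mapsto P(Ax+\zeta Az+\xi v)$ have negative imaginary part. Hence so does $R_v(\zeta)=-\sum_l1/\xi_l$. It follows that every pole of $R_v$ is simple and has positive residue.

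The vectors $v$ span the ambient space, and $R_v$ is linear in $v$. Partial fractions therefore give

$$\nabla F(x+\zeta z)=\sum_j\frac{d_j}{1+\zeta\rho_j}\qquad(\zeta\ge0).$$

Taking $v\in A(\operatorname{int}K)$ shows that $d_j\in K^*$. By homogeneity and continuity, $\nabla F((1-s)x+sz)=\sum_jd_j/(1-s+s\rho_j)$ for all $s\in[0,1]$. ∎

*Proof of Proposition 1.* Put $s:=1/(k+1)$ and $y:=(1-s)x+sz$. For (F1) and (F2), we have $1-s+s\rho_j\ge\rho_j^s$. Lemma 3, (H3) and Lemma 2 then give

$$\tau_{k+1}(\nabla F(y))\le\tau_{k+1}\Big(\sum_j\rho_j^{-s}d_j\Big)\le\big\langle\nabla F(x)^{[k]},\nabla F(z)\big\rangle.$$

For (F3), gradient log-convexity and (H3) give

$$\operatorname{tr}\big(\nabla F(y)^{k+1}\big)\le\operatorname{tr}\exp\big(k\ln\nabla F(x)+\ln\nabla F(z)\big).$$

As in [1, 4], we finish with the Golden–Thompson inequality $\operatorname{tr}\exp(a+b)\le\langle\exp a,\exp b\rangle$, which holds in every Euclidean Jordan algebra [17, Theorem 5.1]. ∎

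### 3.3 Convergence analysis of (PG)

**Theorem 1.** *Let $K^*$ be a hyperbolicity cone of degree $n$, and let $F$ belong to (F1), (F2) or (F3). For every $t\ge1$, the iterates of (PG) satisfy*

$$\delta(x^t)\le\ln\lambda_1(\nabla F(x^t))\le\frac{\ln n}{t}.$$

*Proof.* Since $nx^1$ is the gradient of the linear function $\tau_1$, we have $\tau_1(g_1)=n\langle x^1,g_1\rangle=n$. By (3),

$$\tau_{t+1}(g_{t+1})\le\tau_t(g_t)\,\langle z^t,\nabla F(z^t)\rangle=\tau_t(g_t).$$

Thus $\lambda:=\lambda_1(g_t)$ satisfies $\lambda^t\le\tau_t(g_t)\le n$.

Now let $u\in\operatorname{ri}C$. Since $\lambda e-g_t\in K^*$, we have $\langle g_t,u\rangle\le\lambda$. By concavity,

$$F(u)-\ln\lambda=F(u/\lambda)\le F(x^t)+\langle g_t,u/\lambda-x^t\rangle\le F(x^t).\qquad∎$$

**Remark 1.** On symmetric cones, Theorem 1 gives the bound of [1, Theorem 1 and Remark 2] at every point where a gradient is evaluated. Each update uses $O(1+\ln t)$ Jordan products and no exponential or logarithm. The theorem also covers the log-determinant of a positive map between two matrix cones, which is not among the cases verified in [1, Section 4].

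**Remark 2.** If $K$ is homogeneous of dimension $d$, then so is $K^*$. By [18], $K^*$ is isomorphic to a slice of $\mathbb S^n_+$ that meets the interior, with $n\le d$. Theorem 1 then gives the rate $\ln(d)/t$ for (F1) and (F2).

When $K^*$ is such a slice, a log-likelihood problem can also be lifted to density matrices and solved by [4]. Lifting cannot prove Theorem 1 in general. Spectrahedral representations can require exponential size [19], and a recent preprint gives a hyperbolicity cone that has none [20].

## 4 Cones on which every deterministic method is slow

**Theorem 2.** *For every sufficiently large power of two $N$, there is a pair $(K,e)$ of each of the following kinds.*

*(a) $K\subset\mathbb R^n$ is self-dual, $\langle e,e\rangle=n$, and $e-x\in K$ for all $x\in C$. Here $n=4096N^{10}+2$.*

*(b) $K=\mathbb V\cap\mathbb R^n_+$, where the subspace $\mathbb V$ contains $e=(1,\dots,1)$. Here $\log_2n\le6(1+\log_2N)^2$.*

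*(c) $K=\mathbb V\cap\mathbb S^n_+$, where the subspace $\mathbb V$ contains $e=I_n$. Here $n\le N^{c_0}$ for an absolute constant $c_0$.*

*Each pair has the following property. For every deterministic first-order method making at most $N-1$ oracle calls, there is a function (1), with $m=N$ and all $a_j\in\operatorname{int}K^*$, on which the output $x$ satisfies*

$$\delta(x)\ge\tfrac12\ln N.$$

**Remark 3.** In all three cases, $e/n\in C$ and $e-x\in K$ for $x\in C$. Thus $\delta(e/n)\le\ln n$, as on a symmetric cone. In (a) and (c), $n^{\Omega(1)}$ oracle calls improve this initial guarantee by at most a constant factor.

In (c), the barrier subgradient method [6] reaches any fixed accuracy in polynomially many calls, so the worst-case complexity at fixed accuracy is $n^{\Theta(1)}$. Our constant $c_0$ is very large. In (b) and (c), Theorem 1 applies with the same $n$ to problems posed over $K^*$.

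**Remark 4.** Theorem 2 does not cover randomized methods or methods that read the data $a_j$. In (b) and (c), the gradient belongs to $\mathbb V$. The gradient of a nonnegative-data extension of $F$ to $\mathbb R^n_+$ or $\mathbb S^n_+$ would carry more information.

### 4.1 Trees and a resisting oracle

Fix a power of two $N\ge2$, and put

$$q:=16N^3,\qquad \eta:=N/q=1/(16N^2).$$

We use words over the finite field $\mathbb F_q$. A word of length $N$ is *complete*. We write $vi$ for the word $v$ followed by the letter $i$, and $w_{\le t}$ for the prefix of $w$ of length $t$.

**Definition 1.** A *tree* in $(K,e)$ is a family of vectors $b_v\in K^*$, indexed by the words of lengths $1,\dots,N$, such that:

- **(T1)** $e-\sum_{i}b_{vi}\in K^*$ whenever $0\le|v|<N$;
- **(T2)** $b_v-b_{vi}+\eta e\in K^*$ whenever $1\le|v|<N$;
- **(T3)** for every complete word $w$, some $u_w\in C$ satisfies $\langle b_w,u_w\rangle=1$.

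For example, take the simplex with one vertex for each complete word, and let $b_v$ be the indicator of the words that start with $v$. This tree needs dimension $q^N$. Our task is to fit trees into much smaller cones.

**Proposition 2.** *If $(K,e)$ has a tree, then it has the property stated in Theorem 2.*

The following lemma lets the oracle conceal one more letter at each call.

**Lemma 4.** *Given a tree, a word $v$ with $|v|<N$, and at most $N$ points of $C$, there are a letter $i$ and a vector $\tilde b$ orthogonal to these points such that $|\langle\tilde b-b_{vi},x\rangle|\le\eta$ for all $x\in C$.*

*Proof.* Give $\mathbb V$ the norm with unit ball $\operatorname{conv}(C\cup-C)$. By (T1), $\sum_i|\langle b_{vi},y\rangle|\le\|y\|$ for all $y$.

Let $S$ be the span of the given points. Choose an Auerbach basis $y_1,\dots,y_d$ of $S$, where $d\le N$. Thus $\|y_j\|=1$, and every coordinate of any $y\in S$ is at most $\|y\|$ in absolute value. Since $\sum_i\sum_j|\langle b_{vi},y_j\rangle|\le N$, some letter $i$ has $\sum_j|\langle b_{vi},y_j\rangle|\le\eta$.

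The restriction of $b_{vi}$ to $S$ therefore has norm at most $\eta$. Extend it to $\mathbb V$ with the same norm by the Hahn–Banach theorem, and subtract this extension from $b_{vi}$. ∎

*Proof of Proposition 2.* Put $T:=N-1$ and $\theta:=4\eta$. We may assume that the method queries $x^1,\dots,x^T$ and outputs $x^N$.

When $x^s$ is announced, apply Lemma 4 to the word $w_1\cdots w_{s-1}$ and the points $x^1,\dots,x^s$. This gives a letter $w_s$ and a vector $\tilde b_s$. The objective will be

$$F(x):=\frac1{2T}\sum_{t=1}^T\ln\langle a_t,x\rangle+\frac12\ln\langle a_N,x\rangle,$$

where

$$a_t:=\theta e+\tilde b_t-\tilde b_{t+1}\quad(t\le T),\qquad a_N:=T\theta e+\tilde b_N.$$

On $C$, (T2) gives $\langle a_t,x\rangle\ge\theta-3\eta>0$ for $t\le T$. Also $\langle a_N,x\rangle\ge T\theta-\eta>0$. Hence all the data lie in $\operatorname{int}K^*$.

We check that query $s$ can be answered before the later letters are chosen. We have $\langle\tilde b_t,x^s\rangle=0$ for all $t\ge s$. Therefore $\langle a_t,x^s\rangle=\theta$ for $s\le t\le T$, and $\langle a_N,x^s\rangle=T\theta$. The corresponding terms of the gradient have equal coefficients, so they telescope:

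$$\nabla F(x^s)=\frac1{2T}\sum_{t<s}\frac{a_t}{\langle a_t,x^s\rangle}+\frac{(2T-s+1)\theta e+\tilde b_s}{2T\theta}.$$

Thus $F(x^s)$ and $\nabla F(x^s)$ are determined by $x^s$ and $\tilde b_1,\dots,\tilde b_s$. The oracle returns these values, which agree with the final $F$.

Finally, let $y:=(x^N+u_w)/2$. For $t\le T$ we have $\langle a_t,y\rangle\ge\langle a_t,x^N\rangle/2$. Moreover, $\langle a_N,x^N\rangle=T\theta$, while $\langle a_N,u_w\rangle\ge T\theta+1-\eta\ge1$. Hence

$$\delta(x^N)\ge F(y)-F(x^N)\ge-\frac12\ln2+\frac12\ln\frac1{2T\theta}\ge\frac12\ln N.\qquad∎$$

To prove Theorem 2, it remains to construct a tree in each case. Trees are preserved by linear isomorphisms of the pair $(K,e)$.

### 4.2 First case: a self-dual cone

We use Reed–Solomon fingerprints. For a word $v$ of length $t$, let $Q_v(\alpha):=\sum_{s\le t}v_s\alpha^{s-1}$. In $H:=\mathbb R^{[N]\times\mathbb F_q^3}$, let $\phi_v$ be the unit vector with entry $q^{-1/2}$ at $(t,\alpha,Q_v(\alpha),v_t)$ for each $\alpha\in\mathbb F_q$, and zeros elsewhere.

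For complete $w$, put $y_w:=\sum_t\phi_{w_{\le t}}$. Distinct polynomials of degree less than $N$ agree at fewer than $N$ points. Therefore

$$\langle\phi_v,y_w\rangle\ \begin{cases}=1&\text{if }w_{\le t}=v,\\ =0&\text{if }w_t\ne v_t,\\ \in[0,\eta]&\text{otherwise.}\end{cases} \tag{4}$$

Let $\mathbb V:=\mathbb R\times H\times\mathbb R$, which has dimension $n=Nq^3+2$. Put $R:=\sqrt{n-4N^2}$, so that $R\ge6Nq$, and define

$$e:=(2N,0,R),\qquad u_w:=\frac1{2N}(1,y_w,0),\qquad b_v:=2N(0,\phi_v,1).$$

Then $\langle e,e\rangle=n$, $\langle e,u_w\rangle=1$, $\|u_w\|_2\le1$ and $\langle b_v,u_w\rangle=\langle\phi_v,y_w\rangle$. Set

$$K_0:=\{a=(a_0,a',a_1):\ a_1\ge\|(a_0,a')\|_2,\ \ \langle a,u_w\rangle\ge0\text{ for all }w\}.$$

The set $K_0$ contains

$$b_v,\qquad e-\sum_ib_{vi},\qquad b_v-b_{vi}+\eta e,\qquad e+d\ \ (\|d\|_2\le1).$$

Indeed, the conditions involving $u_w$ follow from (4) and $\|u_w\|_2\le1$. The norm condition holds with equality for $b_v$. For the other three vectors it follows, respectively, from $R-2Nq\ge2N+2Nq$, from $\eta R\ge6N^2\ge2N\eta+4N$, and from $R-1\ge2N+1$.

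Any two vectors in $K_0\cup\{u_w\}_w$ have a nonnegative inner product. Following Barker and Foran [21], use Zorn's lemma to enlarge this set to a maximal set $K$ with the same property. Then $K\subseteq K^*$, and maximality gives $K^*\subseteq K$. Thus $K$ is a self-dual cone, and $(b_v)$ is a tree in $(K,e)$.

Since $K$ contains the unit ball about $e$, every $x\in C$ has $\|x\|_2\le1$, and hence $e-x\in K$. This proves (a).

### 4.3 Second case: a polyhedral cone

Now (T2) must follow from few linear inequalities. We use the local decoding of multivariate polynomials along lines [22].

Let $\ell:=\log_2N$, and list the points of $\{0,1\}^\ell\subset\mathbb F_q^\ell$ as $\xi_1,\dots,\xi_N$. Let $\chi_s$ be the multilinear polynomial that equals $1$ at $\xi_s$ and $0$ at the other $\xi_t$. For a word $v$ of length $t$ and $\beta\in\mathbb F_q^\ell$, put

$$P_v:=\sum_{s\le t}v_s\chi_s,\qquad f_{v,\beta}(r):=P_v(\xi_t+r\beta).$$

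The univariate polynomial $f_{v,\beta}$ has degree at most $\ell$, and $f_{v,\beta}(0)=v_t$.

Introduce a real coordinate $x[t,\beta,f]$ for each $t\in[N]$, $\beta\in\mathbb F_q^\ell$ and $f\in\mathbb F_q[r]$ of degree at most $\ell$. There are $n=Nq^{2\ell+1}$ coordinates, so $\log_2n=6\ell^2+12\ell+4$.

Two families of equations define $\mathbb V$. First, $\sum_fx[t,\beta,f]$ has the same value for all $(t,\beta)$, and we denote this value by $\langle e,x\rangle$. Second, for all $t<N$, $\beta\in\mathbb F_q^\ell$, $r\in\mathbb F_q\setminus\{0\}$ and $a\in\mathbb F_q$, with $\alpha:=\xi_t+r\beta$,

$$\sum_{f:\ f(r)=a}x[t,\beta,f]=\sum_{f:\ f(1)-f(0)\chi_{t+1}(\alpha)=a}x[t+1,\alpha-\xi_{t+1},f]. \tag{5}$$

Both sums have $q^\ell$ terms, so $\mathbb V$ contains the all-ones vector. On $\mathbb V$, the functional $e$ is a positive multiple of the coordinate sum. Hence $K:=\mathbb V\cap\mathbb R^n_+$ has the form (b) after rescaling.

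For $|v|=t$, define

$$\langle b_v,x\rangle:=q^{-\ell}\sum_\beta x[t,\beta,f_{v,\beta}].$$

Clearly $b_v\in K^*$. Property (T1) holds because the polynomials $f_{vi,\beta}$, $i\in\mathbb F_q$, have distinct constant terms.

For (T3), let $u_w[t,\beta,f]$ be $1$ if $f=f_{w_{\le t},\beta}$, and $0$ otherwise. This point lies in $C$, since both sides of (5) equal the indicator of $P_{w_{\le t}}(\alpha)=a$. It satisfies $\langle b_w,u_w\rangle=1$.

For (T2), let $x\in C$. Take $a=P_v(\alpha)$ in (5), and average over $\beta$ and $r\ne0$. Then $\alpha$ is uniformly distributed. The sum on the right includes $f=f_{vi,\alpha-\xi_{t+1}}$, so its average is at least $\langle b_{vi},x\rangle$. On the left, each $f\ne f_{v,\beta}$ occurs for at most $\ell$ values of $r$. Therefore

$$\langle b_{vi},x\rangle\le\langle b_v,x\rangle+\frac{\ell}{q-1}\le\langle b_v,x\rangle+\eta.$$

This proves (b).

### 4.4 Third case: a spectrahedral cone

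To obtain polynomial size, we certify (T2) by sums of squares. Let $W$ be the set of complete words. For a linear space $U$ of real functions on $W$, write $\varphi\preceq\psi$ if $\psi-\varphi$ is a sum of squares of elements of $U$. The next proposition is proved in Section 5.

**Proposition 3.** *For sufficiently large $N$, there is a space $U$ of dimension $n\le N^{c_0}$ that contains the constants and is spanned by $\{0,1\}$-valued functions. There are also functions $b_v$ on $W$ such that*

$$b_v\succeq0,\qquad \sum_ib_{vi}\preceq1,\qquad b_{vi}\preceq b_v+\eta,\qquad b_w(w)=1,$$

*with the indices ranging as in Definition 1.*

Choose a $\{0,1\}$-valued basis $\varphi_1,\dots,\varphi_n$ of $U$. Identify each linear functional $x$ on $\operatorname{span}\{\varphi_j\varphi_k\}$ with the matrix $X:=(x(\varphi_j\varphi_k))_{j,k}$. Let $K$ consist of those $x$ for which $X$ is positive semidefinite, and let $\langle e,x\rangle:=x(1)$.

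Every sum of squares from $U$ lies in $K^*$, and evaluation at any $w\in W$ lies in $C$. Since $1-\varphi_j^2=(1-\varphi_j)^2$, the diagonal entries of $X$ are at most $1$ on $C$. Thus $C$ is compact. It contains a positive definite matrix, namely the average of all evaluations. Hence $K$ is regular, $e\in\operatorname{int}K^*$, and Proposition 3 supplies a tree.

It remains to normalize. Let $X_0$ maximize the determinant over $C$. First-order optimality gives $\operatorname{tr}(X_0^{-1}X)=n\,x(1)$ for every $x$. The congruence $X\mapsto X_0^{-1/2}XX_0^{-1/2}/n$ therefore puts $(K,e)$ in the form (c). This completes the proof of Theorem 2. ∎

## 5 Proof of Proposition 3

We encode each prefix with an expander code and compare codewords along a random walk. The distance argument is that of Sipser and Spielman [14], and amplification by expander walks goes back to Ajtai, Komlós and Szemerédi [23]. Sum-of-squares certificates for the distance of expander codes were used by Jeronimo, Srivastava and Tulsiani [24]. Here the certificate has logarithmic degree, and we must keep all its squares in one space of polynomial dimension.

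**The encoding.** Take the code of Section 2.2 with $M:=N\log_2q$ vertices, and identify $\mathbb F_q$ additively with $\mathbb F_2^{\log_2q}$. The code has dimension at least $M$. We can therefore encode complete words by an $\mathbb F_2$-linear map that copies each message bit to a fixed edge. Shorter words are padded with zeros. For each $t$, fix a set $B_t$ of at most $\log_2q$ vertices whose views contain the bits of the $t$-th letter.

**The space $U$.** Let $k=O(\ln N)$ be the least integer with $M\,(0.98)^k\le\eta$. Call a function of $w\in W$ *$t$-local* if it depends only on $w_{t+1}$ (when $t<N$) and on the views of the encoding of $w_{\le t}$ at:

- the vertices of $B_t$;
- the vertices of one walk with $2k+1$ vertices;
- at most $D+1$ further vertices.

Let $U$ be the span of all $t$-local functions, for $t\in[N]$. It contains the constants and is spanned by indicators. Counting the choices of $t$ and of the vertices, and then the possible letters and views, gives

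$$\dim U\le N\cdot MD^{2k}\cdot M^{D+1}\cdot q\,2^{D(\log_2q+2k+D+2)}\le N^{c_0}.$$

**The functions $b_v$.** Fix a word $v$ of length $t\ge1$. For a vertex $\alpha$, let $s_\alpha(w)$ be the indicator that the encodings of $w_{\le t}$ and $v$ have different views at $\alpha$. Put $\pi_\alpha:=1-s_\alpha$ and $\sigma:=\mathbb E_\alpha s_\alpha$. Define further functions of $w$ by

$$f_0(\alpha):=\pi_\alpha,\qquad f_{j+1}(\alpha):=\pi_\alpha\,(Gf_j)(\alpha),\qquad A_j:=\mathbb E_\alpha f_j(\alpha)^2.$$

Then $f_j(\alpha)$ is the average of $\pi_{\alpha_0}\cdots\pi_{\alpha_j}$ over walks starting at $\alpha_0=\alpha$. By reversibility, $A_j$ is the fraction of walks with $2j+1$ vertices along which all views agree. With $\kappa:=\mathbf 1[w_t\ne v_t]$, set

$$b_v:=(1-\kappa)A_k.$$

Both $b_v$ and $\mathbf 1[w_t=v_t]-b_v$ are averages of $t$-local indicators. Hence $0\preceq b_v\preceq\mathbf 1[w_t=v_t]$. Summing this over the last letter proves $\sum_ib_{vi}\preceq1$ for every word $v$ with $0\le|v|<N$. Also $b_w(w)=1$ for complete $w$.

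It remains to prove $b_{vi}\preceq b_v+\eta$. Call a function *short* if it depends only on the views of the encoding of $w_{\le t}$ at $B_t$ and at most $D+1$ further vertices. For $j\le k$, the product of a short function with $f_j(\alpha)$ lies in $U$.

**Lemma 5.** $\sigma^2A_j\succeq0.03\,\sigma A_j$ *for $0\le j\le k$.*

*Proof.* Since $s_\alpha^2=s_\alpha$,

$$\sigma^2-0.03\,\sigma=\Big[(\mathbb Es)^2+10^{-2}\,\mathbb E[s^2]-\mathbb E[s\cdot Gs]\Big]+\mathbb E_\alpha\Big[s_\alpha\big((Gs)_\alpha-0.04\big)\Big].$$

By (2), the first bracket is a positive semidefinite quadratic form in the $s_\alpha$.

If $s_\alpha=1$, the two views at $\alpha$ are distinct words of the inner code. They differ on at least $D/25$ edges, so $(Gs)_\alpha\ge0.04$. Each term of the last average is thus a nonnegative short function, and hence the square of a short function.

So $\sigma^2-0.03\,\sigma$ is a sum of squares of linear combinations of short functions. Multiplying by $A_j=\mathbb E_\alpha f_j(\alpha)^2$ gives a sum of squares from $U$. ∎

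**Lemma 6.** $\sigma A_k\preceq(0.98)^k$.

*Proof.* Let $j<k$ and $f:=f_j$. Using $\pi_\alpha f(\alpha)=f(\alpha)$, we have the identity

$$\begin{aligned}(1-\sigma+10^{-4})A_j-A_{j+1}={}&\tfrac12\,\mathbb E_{\alpha,\beta}\big(\pi_\alpha f(\beta)-\pi_\beta f(\alpha)\big)^2+\mathbb E_\alpha\big(s_\alpha\,(Gf)(\alpha)\big)^2\\&+\Big[(\mathbb Ef)^2+10^{-4}\,\mathbb E[f^2]-\mathbb E[(Gf)^2]\Big].\end{aligned}$$

By (2), the bracket is a sum of squares of linear combinations of the $f(\alpha)$. Multiply the identity by $\sigma=\mathbb E_\gamma s_\gamma^2$. Each function being squared is then a linear combination of terms $\varphi f(\alpha)$, where $\varphi$ depends on at most two views. It therefore lies in $U$. Together with Lemma 5 and $\sigma A_j\succeq0$, this gives

$$\sigma A_{j+1}\preceq(1+10^{-4})\,\sigma A_j-\sigma^2A_j\preceq0.98\,\sigma A_j.$$

Finally, $\sigma A_0=\mathbb E_{\alpha,\beta}\,s_\alpha\pi_\beta$ is an average of $t$-local indicators, so $\sigma A_0\preceq1$. ∎

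We now finish the proof. If $\kappa=1$, some view in $B_t$ differs. Hence

$$M\sigma-\kappa=\Big(\sum_{\alpha\in B_t}s_\alpha-\kappa\Big)+\sum_{\alpha\notin B_t}s_\alpha$$

is a sum of nonnegative short functions. Multiplying by $A_k$ and applying Lemma 6, we obtain

$$\kappa A_k\preceq M\sigma A_k\preceq\eta.$$

Let $t<N$ and $i\in\mathbb F_q$. If $w_{t+1}=i$, then by linearity the encodings of $w_{\le t+1}$ and $vi$ differ on the same edges as those of $w_{\le t}$ and $v$. Thus $b_{vi}=\mathbf 1[w_{t+1}=i]\,A_k$, where $A_k$ is still the function associated with $v$. Consequently,

$$b_v-b_{vi}+\eta=(\eta-\kappa A_k)+\mathbf 1[w_{t+1}\ne i]\,A_k\succeq0,$$

since the last term is an average of $t$-local indicators. ∎
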